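# HIDDEN CONVEXITY BY DISTRIBUTIVITY: A SHORT PROOF OF STATE–POLICY DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SUNDER framework for offline reinforcement learning treats the state distribution and the policy as separate variables. Its main theorem says that the resulting bilinear program has a convex set of attainable residuals and values, which yields strong duality and a dual free of primal variables. The existing proofs either build a mixed policy and check each term, or change variables and cite the convexity of perspective functions. We derive the theorem from one identity: once the occupancies are fixed, the attainable set is a weighted sum of fixed convex sets, one per state. Convexity follows from the distributive law $aK+bK=(a+b)K$, and the dual follows by taking support functions. No hypothesis is added. We also verify the regularity condition for all upper semicontinuous objectives, and give short proofs of the two accompanying non-recoverability theorems.

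## 1 INTRODUCTION

Duality for regularized Markov decision processes is usually established in state-action occupancy coordinates. Neu et al. (2017) prove convexity of the negative conditional entropy through its Bregman divergence. Ying & Zhu (2020) use its homogeneity to maximize over the policy one state at a time. Grytskyy et al. (2023) give state and action entropies separate weights and prove concavity with second derivatives. SUNDER (Anonymous, 2026) allows any concave objective of the state and transition occupancies, together with any $f$-divergence on the policy. We take its main theorem to be its Proposition 1, with the resulting strong duality and dual formula (its Eq. 6).

That paper gives the two shortest proofs we know for this program. The first, in its Section 3.3, mixes two policies with occupancy-dependent weights. The second, in its Appendix B, substitutes $\rho=\hat d\pi$ and invokes perspective convexity; Gorissen et al. (2022) study convex reformulations of such bilinear problems in general. However, both proofs must follow the policy through a nonlinear transformation, and both leave the dual to a separate calculation.

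Does the policy have to be followed at all? It does not, because the theorem concerns only the *set* of outcomes that policies can produce. Each state contributes a convex set, and its occupancy merely scales that set. This viewpoint comes from Wolfe's generalized linear programs, whose columns range over convex sets (Dantzig, 1963, Chapter 22), and from the weighted set sums of Soyster (1973). The distributive law is also classical (Rockafellar, 1970, Theorem 3.2). Our contribution is to obtain both the convexity and the dual of SUNDER from a single sum of this kind.

## 2 PRELIMINARIES

**Problem Setup and Notation.** Fix finite state and action spaces, a transition kernel $P$, an initial distribution $d_0$, a discount $\gamma\in[0,1)$, a local reward $c$, a reference policy $\pi_{\rm ref}$, and $\alpha>0$. Actions at $s$ range over the support of $\pi_{\rm ref}(\cdot\mid s)$. The variables are the state and transition occupancies $x=(\hat d,d')\ge0$ and the unnormalized policies $\pi_s=\pi(\cdot\mid s)\ge0$.

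Let $G(x)\in\mathbb R\cup\{-\infty\}$ be concave, with domain $X=\{x\ge0:G(x)>-\infty\}$. Let $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex with $f(1)$ finite, and put $f^*(z)=\sup_{w\ge0}\{wz-f(w)\}$. We use $0\cdot(\pm\infty)=0$.

**The State–Policy Program.** SUNDER maximizes

$$J(x,\pi)=G(x)+\sum_s\hat d(s)\,j_s(\pi_s),\qquad j_s(p)=\sum_a\Big[p(a)c(s,a)-\alpha\pi_{\rm ref}(a\mid s)f\Big(\frac{p(a)}{\pi_{\rm ref}(a\mid s)}\Big)\Big],\tag{1}$$

subject to the vanishing of the residuals $u=(u_\pi,u_{d'},u_d)$, where

$$\begin{aligned}
u_\pi(s)&=\hat d(s)\Big(1-\sum_a\pi_s(a)\Big),\\
u_{d'}(s,s')&=d'(s,s')-\hat d(s)\sum_a\pi_s(a)P(s'\mid s,a),\\
u_d(s')&=(1-\gamma)d_0(s')+\gamma\sum_{s,a}\hat d(s)\pi_s(a)P(s'\mid s,a)-\hat d(s')\sum_a\pi_{s'}(a).
\end{aligned}\tag{2}$$

**Strong Duality.** For multipliers $y=(\lambda,Q,V)$, define the attainable set, the value function, and the Lagrangian dual function by

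$$\mathcal C=\{(u(x,\pi),t):x,\pi\ge0,\ t\le J(x,\pi)\},$$

$$\varphi(u)=\sup\{t:(u,t)\in\mathcal C\},\qquad \mathcal D(y)=\sup_{(u,t)\in\mathcal C}\{t+\langle y,u\rangle\}.$$

The primal value is $v=\varphi(0)$, and strong duality means $\inf_y\mathcal D(y)=v$. Anonymous (2026, Section 2) assumes standard regularity conditions without specifying them. Since $\mathcal D(y)\ge\varphi(u)+\langle y,u\rangle$ for all $u$ and $y$, we always have $\mathcal D\ge v$, and strong duality forces

$$\limsup_{u\to0}\varphi(u)\le v.\tag{R}$$

We work under (R), which therefore covers every sufficient regularity condition.

We use two textbook facts in $\mathbb R^n$ (Rockafellar, 1970), and only for the duality statement. A point outside a nonempty closed convex set can be strongly separated from it (Corollary 11.4.2). A concave function that is finite at a relative interior point of its domain has a supergradient there (Theorems 7.2 and 23.4).

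## 3 STATE–POLICY DUALITY FROM A SUM OF SETS

### 3.1 Why Work With Sets?

Collecting the coefficient of each $\hat d(s)$ in Eq. 2 gives

$$u(x,\pi)=\ell(x)+\sum_s\hat d(s)\,k_s(\pi_s),$$

where $\ell(x)=(0,d',(1-\gamma)d_0)$ and each $k_s$ is affine. One unit of occupancy at $s$ can therefore contribute any point of

$$K_s=\{(k_s(p),\tau):p\ge0,\ \tau\le j_s(p)\}.$$

This nonempty set does not depend on $x$. It is convex, being an affine image of the hypograph of the concave function $j_s$. The vectors $\pi_s$ are chosen independently, so

$$\boxed{\ \mathcal C=\bigcup_{x\in X}\mathcal C_x,\qquad \mathcal C_x=\big(\{\ell(x)\}\times(-\infty,G(x)]\big)+\sum_s\hat d(s)K_s.\ }\tag{3}$$

Sums and scalar multiples of sets are taken elementwise. For a nonempty convex set $K$,

$$aK+bK=(a+b)K\qquad(a,b\ge0).\tag{4}$$

Indeed, the case $a+b=1$ is the definition of convexity, and every other case is a scalar multiple of it.

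### 3.2 Hidden Convexity

**Theorem 1 (Hidden Convexity).** *The set $\mathcal C$ is convex.*

*Proof.* Let $x_1,x_2\in X$ and $\theta\in[0,1]$. Add the expressions in Eq. 3 term by term. Since $\ell$ is affine and $G$ is concave, Eq. 4 gives

$$\theta\,\mathcal C_{x_1}+(1-\theta)\,\mathcal C_{x_2}\subseteq\mathcal C_{\theta x_1+(1-\theta)x_2}\subseteq\mathcal C.\qquad\square$$

### 3.3 Elimination and Strong Duality

Following Anonymous (2026), write

$$e_\pi(s,a)=c(s,a)-\lambda(s)-V(s)+\mathbb E_{s'\sim P(\cdot\mid s,a)}[\gamma V(s')-Q(s,s')],$$

$$e_{\hat d}(s)=\lambda(s)+\alpha\,\mathbb E_{a\sim\pi_{\rm ref}(\cdot\mid s)}\big[f^*(e_\pi(s,a)/\alpha)\big],$$

and $(-G)^*(e,Q)=\sup_{x\in X}\{G(x)+\langle\hat d,e\rangle+\langle d',Q\rangle\}$.

**Corollary 1 (The SUNDER Dual).** *For every $y$,*

$$\mathcal D(y)=(1-\gamma)\mathbb E_{s\sim d_0}[V(s)]+(-G)^*(e_{\hat d},Q).\tag{5}$$

*Suppose $v$ is finite. Under (R), $\inf_y\mathcal D(y)=v$. Under the Slater condition $0\in\operatorname{ri}\operatorname{dom}\varphi$, some $y$ attains $\mathcal D(y)=v$.*

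*Proof.* The supremum of the linear function $t+\langle y,u\rangle$ over $K_s$ is

$$\lambda(s)+\sum_a\sup_{p(a)\ge0}\Big[p(a)e_\pi(s,a)-\alpha\pi_{\rm ref}(a\mid s)f\Big(\frac{p(a)}{\pi_{\rm ref}(a\mid s)}\Big)\Big]=e_{\hat d}(s).$$

Suprema of linear functions add over sums of sets. By Eq. 3, the supremum over $\mathcal C_x$ is thus $G(x)+\langle y,\ell(x)\rangle+\langle\hat d,e_{\hat d}\rangle$. Taking the supremum over $x$ gives Eq. 5.

The rest is the usual separation argument. Under (R), any $t_0>v$ has $(0,t_0)\notin\overline{\mathcal C}$. By Theorem 1, some $(y,\mu)$ then satisfies

$$\sup_{(u,t)\in\mathcal C}\{\mu t+\langle y,u\rangle\}<\mu t_0.$$

Since $(0,v-1)\in\mathcal C$, we have $\mu>0$. Hence $v\le\mathcal D(y/\mu)<t_0$, and we let $t_0\downarrow v$.

Under the Slater condition, $\varphi$, which is concave by Theorem 1, has a supergradient $-y$ at $0$. Then $\varphi(u)+\langle y,u\rangle\le v$ for all $u$, so $\mathcal D(y)=v$. $\square$

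This completes the proof of the main theorem. Nothing below is needed for it.

## 4 COMPARISON AND EXAMPLES

We first compare the argument with the earlier proofs, and then examine the regularity condition.

### 4.1 Steps That Are Removed

Table 1: What each proof requires before the separation step, which all three share.

| Step | Mixing proof | Perspective proof | Sum of sets |
|---|---|---|---|
| Policy transformation | Mixed policy, defined as a quotient | $\rho=\hat d\pi$, with equivalence checked both ways | None |
| Unvisited states | Separate choice of policy | Separate choice of policy and a boundary convention | $0K_s=\{0\}$ |
| Residuals, reward, regularizer | Three checks along the mixture | Rewritten in $\rho$; perspective convexity cited | One use of Eq. 4 |
| Dual formula | Separate regrouping of the Lagrangian | Separate regrouping of the Lagrangian | Support function of Eq. 3 |

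The fact cited by the perspective proof is itself a special case of Theorem 1. Take one state, one action, $G=c=0$, and $\alpha=1$, and put $\rho=\hat d\pi$. Then $u_\pi=\hat d-\rho$ and $u_d=(1-\gamma)(1-\rho)$ determine $(\hat d,\rho)$ affinely. Theorem 1 therefore shows that $\hat d f(\rho/\hat d)$ is jointly convex for $\hat d>0$. Any self-contained proof must establish at least this much, and ours does so through Eq. 4.

### 4.2 The Role of Regularity

Concavity alone does not give strong duality. Take two absorbing states, one action, $d_0=(1,0)$, $c=0$, and $f(w)=(w-1)^2$. Feasibility forces $\hat d(2)=0$. The points $\pi=1$, $\hat d=(1,\varepsilon)$, $d'=\operatorname{diag}(\hat d)$ have only one nonzero residual, namely $u_d(2)=-(1-\gamma)\varepsilon$.

- For the concave function $G=\mathbf 1\{\hat d(2)>0\}$, we get $v=0$ but $\mathcal D(y)\ge1$ for every $y$. Thus (R) cannot be dropped.
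- For $G=\sqrt{\hat d(2)}$, we get $\mathcal D(y)\ge\sup_{\varepsilon>0}\{\sqrt\varepsilon-(1-\gamma)V(2)\varepsilon\}>0=v$ for every $y$. Here (R) holds by Appendix A, so there is no gap, but the dual infimum is not attained.

Appendix A shows that (R) holds whenever $G$ and $-f$ are upper semicontinuous and $v>-\infty$.

## 5 CONCLUSION

At fixed occupancies, the attainable set of SUNDER is a weighted sum of per-state convex sets. Adding two such sums gives hidden convexity, and maximizing a linear function over one gives the dual.

**Limitations.** The earlier proofs are already short, so the saving is modest in absolute terms. Applying Eq. 4 to individual points recovers the same weighted average that the mixing proof uses. The gain is that this average never has to be constructed or carried through the program. We treat finite spaces and do not address duality in continuous ones.

## A REGULARITY FROM SEMICONTINUITY

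**Proposition 1.** *Suppose $G$ and $-f$ are upper semicontinuous and $v>-\infty$. Then $v$ is finite and attained, and (R) holds.*

*Proof.* Take any sequence with $u(x_n,\pi_n)\to0$. It suffices to find a feasible $(x,\pi)$ with $\limsup_nJ(x_n,\pi_n)\le J(x,\pi)$. This gives (R), and applying it to a feasible maximizing sequence gives finiteness and attainment.

Put $\rho_n=\hat d_n\pi_n$. The flow residuals sum to $(1-\gamma)(1-\sum_{s,a}\rho_n(s,a))$, so $\rho_n$ is bounded. The other two residuals then bound $x_n$. Pass to a subsequence that realizes the upper limit and has $(x_n,\rho_n)\to(x,\rho)$. In the limit, $\sum_a\rho(s,a)=\hat d(s)$. Set $\pi_s=\rho(s,\cdot)/\hat d(s)$ where $\hat d(s)>0$, and $\pi_s=\pi_{\rm ref}(\cdot\mid s)$ elsewhere. Then $\rho=\hat d\pi$, so $(x,\pi)$ is feasible.

Upper semicontinuity handles $G$ and the terms of Eq. 1 with $\hat d(s)>0$, since there $\pi_{n,s}\to\pi_s$. For the other states, recall that a proper convex function has an affine minorant. Hence $j_s(p)\le M(1+\sum_ap(a))$ for some $M$, and

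$$\hat d_n(s)j_s(\pi_{n,s})\le M\Big(\hat d_n(s)+\sum_a\rho_n(s,a)\Big)\to0.\qquad\square$$

## B SHORT PROOFS OF NON-RECOVERABILITY

Appendix C of Anonymous (2026) contains two further theorems, which compare separate and joint regularization. Let $q=\hat q\,\pi_{\mathcal B}$ be the data distribution, and let $\rho=\hat d\pi$ range over Bellman-feasible occupancies. Put

$$D_s=D_f(\hat d\,\|\,\hat q),\qquad D_\pi=\mathbb E_{s\sim\hat d}\big[D_f(\pi_s\,\|\,\pi_{\mathcal B}(\cdot\mid s))\big],\qquad D=D_f(\rho\,\|\,q).$$

Fix $\alpha,\beta>0$ with $\alpha\ne\beta$.

### B.1 Joint KL Regularization

For a task objective $T$, let $F_{a,b}=T-aD_\pi-bD_s$. For KL, the chain rule gives $D=D_s+D_\pi$, so joint regularization is $F_{\eta,\eta}$. Let $\mathcal V(\epsilon_s,\epsilon_\pi)$ be the supremum of $T$ subject to $D_s\le\epsilon_s$ and $D_\pi\le\epsilon_\pi$. The proof below is the original supporting-plane argument restricted to one line, so it needs only one derivative of $\mathcal V$.

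**Theorem 2.** *Let $\rho^\star$ maximize $F_{\alpha,\beta}$. Suppose $\psi(\tau)=\mathcal V(D_s(\rho^\star)+\tau,\,D_\pi(\rho^\star)-\tau)$ is differentiable at $0$. Then $\rho^\star$ maximizes no $F_{\eta,\eta}$ with $\eta>0$.*

*Proof.* If $\rho^\star$ maximizes $F_{a,b}$ with $a,b>0$, then $\psi(\tau)\le T(\rho^\star)+(b-a)\tau$, with equality at $0$. Hence $b-a=\psi'(0)$. This number is $\beta-\alpha\ne0$, which excludes $a=b$. $\square$

### B.2 Smooth Divergences

As the original local coordinates presuppose, $q$ is feasible and occupancies are supported where $q>0$. Write $\rho=q+Z\xi$, where the orthonormal columns of $Z$ span the feasible directions. Assume $f$ is $C^2$ near $1$ with $f''(1)>0$. Adding an affine function to $f$ shifts each divergence by a constant, so we may take $f(1)=f'(1)=0$. All three divergences and their gradients then vanish at $\xi=0$.

Let $H,H_s,H_\pi$ be the Hessians of $D,D_s,D_\pi$ at $\xi=0$. Put $h=Z\xi/q$ and $\bar h=\mathbb E_q[h\mid s]$. The three density ratios are $1+h$, $1+\bar h$, and $(1+h)/(1+\bar h)$. The three Hessian forms are therefore $f''(1)$ times $\mathbb E_q[h^2]$, $\mathbb E_q[\bar h^2]$, and $\mathbb E_q[(h-\bar h)^2]$. Thus $H=H_s+H_\pi\succ0$, and $R=\alpha D_\pi+\beta D_s$ has Hessian $A=\alpha H_\pi+\beta H_s\succ0$.

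**Theorem 3.** *Suppose $H_s$ and $H_\pi$ are linearly independent. For almost every projected reward $g=Z^\top r$, there is $t_0>0$ such that $t\langle g,\xi\rangle-R$ and $t\langle g,\xi\rangle-\eta D$ have no common maximizer for any $0<t<t_0$ and $\eta>0$.*

The exceptional set below is the one found by Anonymous (2026). We project out $g$, which removes $t$ and $\eta$ together. This replaces the implicit function theorem, the expansion of the optimizer, and the limit of joint coefficients in the original proof.

*Proof.* By independence and $\alpha\neq\beta$, the matrix $AH^{-1}$ is not scalar. So almost every $g$ is nonzero and not an eigenvector of it. For such $g$, the lines spanned by $A^{-1}g$ and $H^{-1}g$ are distinct.

Let $\Pi$ be the orthogonal projection onto $g^\perp$, and set $\Phi=(\Pi\nabla R,\Pi\nabla D)$. The derivative of $\Phi$ at $0$ is $\xi\mapsto(\Pi A\xi,\Pi H\xi)$. Its kernel is the intersection of the two lines, so it is injective. Hence $0$ is the only zero of $\Phi$ in some open feasible ball $B$ about $0$. A common maximizer in $B$ would satisfy $\nabla R=tg=\eta\nabla D$. It would be a zero of $\Phi$, and hence equal $0$, contradicting $\nabla R(0)=0\neq tg$.

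It remains to show that every maximizer $\xi_t$ of the first objective lies in $B$ for small $t$. Comparison with $\xi=0$ gives $R(\xi_t)\le t\langle g,\xi_t\rangle=O(t)$, because the feasible set is bounded. The convex function $f$ is nonnegative and bounded away from zero outside each neighborhood of $1$. So $D_s\to0$ forces $\hat d\to\hat q$, and then $D_\pi\to0$ forces $\pi\to\pi_{\mathcal B}$ on the support of $\hat q$. Thus $\xi_t\to0$, uniformly over the choice of maximizer. $\square$
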